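\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\bf Minimax rates for anisotropic functional deconvolution with unknown kernel and unknown noise spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a periodic function $f(t,u)$ from its noisy convolutions along many profiles, when the kernel is also observed in noise and the two noises are only known to be nearly white. The Fourier coefficients of the kernel obey the usual condition $C_1|m|^{-2\nu}\le |g_m(u)|^2\le C_2|m|^{-2\nu}$. We show that the minimax \emph{exponent} over Besov balls depends on the constants in this condition. Let $\rho_n$ be the ratio of the largest to the smallest zero of the $n$th Laguerre polynomial. If $\rho_n<C_2/C_1<\rho_{n+1}$, the risk contains the rate of a deconvolution problem with degree of ill-posedness $4n\nu$. When the profiles are numerous, the exponent therefore jumps at $C_2/C_1\approx5.83,\ 15.13,\ 29.13,\dots$. A wavelet estimator attains our lower bound within a logarithmic factor, and in the principal case we find the exact order of the risk.
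\end{abstract}

\section{Introduction}

We wish to estimate a real periodic function $f(\cdot,\cdot)$ from the records
\begin{equation}\label{model}
\begin{aligned}
y(t,u_l)&=\int_0^1 f(x,u_l)g(t-x,u_l)\,dx+N^{-1/2}z^{(1)}_l(t),\\
g^\delta(t,u_l)&=g(t,u_l)+N^{-1/2}z^{(2)}_l(t),
\end{aligned}
\end{equation}
where $t\in[0,1]$, $u_l=l/M$, $l=1,\dots,M$, and the real kernel $g$ is unknown. The noise level corresponds to $N\ge1$ samples on each of the $M$ profiles. The $z^{(1)}_l$ and $z^{(2)}_l$ are independent, centered, stationary Gaussian noises on the circle. Their spectra $\sigma_1^2(m)$ and $\sigma_2^2(m)$ are the same on all profiles, but are not known exactly.

Benhaddou, Pensky and Picard (2013) introduced anisotropic functional deconvolution as a model for seismic inversion, and found the minimax exponent $d(\nu)$, recalled in \eqref{d}, for a known kernel. Benhaddou and Liu (2018) allowed the kernel to be observed in white noise, and reported the same exponent. Related work on noisy operators includes Hoffmann and Reiss (2008), Delattre et al.\ (2012) and Benhaddou (2018), who treated several channels with fractional Gaussian noises. In all these papers, the constants that bound the operator from above and below affect only the constant in front of the rate.

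We ask whether it matters that the noises are \emph{exactly} white. With a known kernel, or with a single profile, the usual risk bounds need only an upper bound on the spectra. In model \eqref{model} the answer is different. Let $\rho_n$ be the ratio of the extreme zeros of the Laguerre polynomial $L_n$, so that
\[
\rho_1=1,\quad \rho_2=3+2\sqrt2,\quad \rho_3\approx15.13,\quad \rho_4\approx29.13,\quad\rho_5\approx47.96,\ \dots
\]
Suppose that the spectra are known to be flat up to a fixed tolerance, however small, and that $g$ satisfies condition \eqref{gm} of Benhaddou and Liu (2018) with $\rho_n<C_2/C_1<\rho_{n+1}$. We prove that, up to logarithmic factors, the minimax risk is
\begin{equation}\label{main}
(MN)^{-d(\nu)}+M^{-2s_2'}+(MN^{4n})^{-d(4n\nu)}.
\end{equation}
The first two terms cannot be avoided even if $g$ is known. The third one dominates when $M$ exceeds a power of $N$.

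The reason is that, at high frequencies, each record of the kernel is buried in noise, so the profiles must be pooled. The values $g_m(u_l)$ can be told apart from Gaussian noise of unknown variance only through their departure from normality. Condition \eqref{gm} confines them to an annulus, and the width of the annulus determines how many Gaussian moments they can imitate.

The role of non-normality in errors-in-variables regression goes back to Geary (1942) and Reiers\o l (1950). Cumulants have long been used to identify linear systems from noisy inputs and outputs (see Delopoulos and Giannakis (1994)). There the input is random and assumed to be non-Gaussian, whereas our kernel is deterministic and we must find the worst case. The principle that the first distinguishing moment governs the risk at high noise is familiar from multireference alignment (Perry et al.\ (2019)). Our lower bound borrows moment matching by Gauss quadrature from Wu and Yang (2020), and hidden-direction distributions from Diakonikolas, Kane and Stewart (2017). To our knowledge, the rate \eqref{main} and its dependence on $C_2/C_1$ are new.

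Section 2 constructs the estimator. Section 3 states the lower and upper bounds, Section 4 evaluates them in an example, and Section 5 gives the proofs.

\section{Estimation algorithm}

Let $e_m(t)=e^{2\pi\mathrm imt}$ and $f_m(u)=\int_0^1f(t,u)\overline{e_m(t)}\,dt$, and define $g_m$, $g^\delta_m$ and $y_m$ in the same way. For $m\ge1$, model \eqref{model} reads
\[
y_m(u_l)=f_m(u_l)g_m(u_l)+\frac{\sigma_1(m)}{\sqrt N}\,\xi_{ml},\qquad
g^\delta_m(u_l)=g_m(u_l)+\frac{\sigma_2(m)}{\sqrt N}\,\zeta_{ml}.
\]
Here the $\xi_{ml}$ and $\zeta_{ml}$ are independent copies of a circular complex Gaussian variable $\zeta$ with $\EE|\zeta|^2=1$. Negative frequencies follow by conjugation. Since \eqref{gm} below has no meaning at $m=0$, we suppose throughout that $f_0\equiv0$.

\medskip\noindent{\bf Assumption A.1.} For some $\nu>0$, $0<C_1\le C_2$ and $1\le\rho\le C_2/C_1$, and for all $m\ne0$, $u$ and $u'$,
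\begin{equation}\label{gm}
C_1|m|^{-2\nu}\le|g_m(u)|^2\le C_2|m|^{-2\nu}
\end{equation}
and $|g_m(u)|^2\le\rho\,|g_m(u')|^2$.

\medskip\noindent For $\rho=C_2/C_1$ the last inequality is automatic, and we have exactly the kernel class of Benhaddou and Liu (2018).

\medskip\noindent{\bf Assumption A.2.} For some $0\le\sigma_0<1$, all $\sigma_1(m)$ and $\sigma_2(m)$ lie in $[\sigma_0,1]$.

\medskip The numbers $\rho_n$ enter through the following fact. Recall that $|\zeta|^2$ is exponentially distributed.

\begin{lemma}\label{lem:mom}
Let $n\ge1$. If a probability measure on $[x_-,x_+]\subset(0,\infty)$ has the same moments of orders $1,\dots,2n$ as an exponential law, then $x_+/x_-\ge\rho_{n+1}$.
\end{lemma}

Define the complex Hermite polynomials $H_{a,b}(z;s)$, for $z\in\mathbb C$ and $s\in\mathbb R$, by
\[
\exp(\alpha z+\alpha'\bar z-s\alpha\alpha')=\sum_{a,b\ge0}H_{a,b}(z;s)\frac{\alpha^a\alpha'^b}{a!\,b!}.
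\]
Then $H_{a,b}(z;0)=z^a\bar z^b$ and $H_{a,a}(z;s)=(-s)^aa!\,L_a(|z|^2/s)$. If $s$ is given degree two, $H_{a,b}$ is homogeneous of degree $a+b$. The generating function also gives
\begin{align}
H_{a,b}(z;s+x)&=\sum_i(-x)^i\,i!\binom ai\binom biH_{a-i,b-i}(z;s),\label{H1}\\
\EE H_{a,b}(z+\sqrt\tau\,\zeta;s)&=H_{a,b}(z;s-\tau),\label{H2}\\
zH_{a-1,a}(z;s)&=H_{a,a}(z;s)+as\,H_{a-1,a-1}(z;s).\label{H3}
\end{align}

In $t$ we use the periodized Meyer wavelets $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$ (see Johnstone et al.\ (2004)). Their Fourier coefficients $\psi_{j,k,m}$ vanish unless $|m|$ belongs to
\[
W_j=\{m\in\mathbb Z:\ 2^j/3\le m\le2^{j+2}/3\},\qquad |W_j|=2^j.
\]
In $u$ we use periodized Daubechies wavelets $\eta_{j',k'}$, $j'\ge0$, of class $C^{r+1}$, with the constant function included in level $j'=0$. For $\omega=(j,k;j',k')$, let $\beta_\omega$ be the coefficient of $f$ on $\psi_{j,k}(t)\eta_{j',k'}(u)$.

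Fix $n\ge1$ and $\theta\in(0,1)$, and let $D\in\mathbb N$ and $\kappa>0$ be the constants of Lemma~\ref{lem:T} below. Suppose that $M\ge D$, and put
\begin{equation}\label{vj}
\mu_j=N2^{-2j\nu},\qquad v_j=\frac{\mu_j^{-1}+\mu_j^{-4n}}M,\qquad
K_j=\min\{\lceil v_j^{-\theta}\rceil,\lfloor M/D\rfloor\}.
\end{equation}
Take a level $j$ with $v_j\le1$. Split $(0,1]$ into $K_j$ equal half-open cells $I$, and each cell into $D$ equal subcells $I_1,\dots,I_D$. Every subcell contains at least $M/(2DK_j)$ of the points $u_l$. Write $[\,\cdot\,]_i$ for the average over the indices $l$ with $u_l\in I_i$.

For $m\in W_j$ and a cell $I$, set
\[
X_l=m^\nu g^\delta_m(u_l),\qquad Y_l=m^\nu y_m(u_l),\qquad \hat s=D^{-1}\sum_i\big[|X_l|^2\big]_i.
\]
Let $F$ and $G$ range over complex polynomials of degree at most $r$, with the norm $\|F\|_I^2=|I|^{-1}\int_I|F|^2$. For $1\le i\le D$ and $1\le a\le2n$, define a vector $\mathbf y$ and a linear map $\widehat T$ by
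\begin{align*}
\mathbf y_{i,a}&=\big[Y_lH_{a-1,a}(X_l;\hat s)\big]_i,\\
\widehat T(F,G)_{i,a}&=\big[F(u_l)H_{a,a}(X_l;\hat s)+a\,G(u_l)H_{a-1,a-1}(X_l;\hat s)\big]_i.
\end{align*}
We solve $\widehat T(F,G)=\mathbf y$ by truncated least squares:
\begin{equation}\label{LS}
(\widehat F_{m,I},\widehat G_{m,I})=\widehat T^{+}\mathbf y\;\II\big(s_{\min}(\widehat T)\ge\kappa\big),
\end{equation}
where $\widehat T^+$ is the pseudoinverse and $s_{\min}$ is the smallest singular value. The polynomial $\widehat F_{m,I}$ estimates $f_m$ on $I$, while $\widehat G_{m,I}$ absorbs the unknown noise variance.

Let $T$ be the nonrandom map obtained from $\widehat T$ on replacing $X_l$ by $\gamma_l=m^\nu g_m(u_l)$ and $\hat s$ by $w=D^{-1}\sum_i[|\gamma_l|^2]_i$.

\begin{lemma}\label{lem:T}
Let A.1 hold with $\rho<\rho_{n+1}$. There are $D_0$ and $\kappa>0$, depending only on $n,r,\rho,C_1,C_2$, such that $s_{\min}(T)\ge2\kappa$ for all $D\ge D_0$ and all $j$, $m$ and $I$.
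\end{lemma}

Below, $C$ and $c$ denote positive constants that depend only on the parameters in the assumptions, the wavelet bases, and $n,\theta,D,\kappa$. We write $\|Z\|_{(h)}=(\EE|Z|^h)^{1/h}$. Let $\Phi_m=\sup_u|f_m(u)|$, and let $\Delta_{m,I}$ be the error of best uniform approximation of $f_m$ on $I$ by polynomials of degree at most $r$.

\begin{lemma}\label{lem:cell}
Let A.1 and A.2 hold with $\rho<\rho_{n+1}$, and put $V=K_jv_j$. On $I$ one has $\widehat F_{m,I}-f_m=Z^{(1)}+Z^{(2)}+\mathcal R$. The three terms involve only the noises at frequency $m$ in the cell $I$, and have the following properties.

(i) Given the $\zeta_{ml}$, the term $Z^{(1)}$ is centered Gaussian with $\EE(\|Z^{(1)}\|_I^2\mid\zeta)\le C\widehat V$, where $\|\widehat V\|_{(h)}\le Ch^{4n-1}V$ for $h\ge2$.

(ii) $Z^{(2)}$ is a centered polynomial of degree at most $4n$ in the real and imaginary parts of the $\zeta_{ml}$, and $\EE\|Z^{(2)}\|_I^2\le C\Phi_m^2V$.

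(iii) $\EE\|\mathcal R\|_I^2\le C(\Delta_{m,I}^2+\Phi_m^2V^2)$.
\end{lemma}

We estimate the wavelet coefficients by
\begin{equation}\label{btilde}
\tilde\beta_\omega=2\,\mathrm{Re}\sum_{m\in W_j}\overline{\psi_{j,k,m}}\sum_I\int_I\widehat F_{m,I}(u)\,\eta_{j',k'}(u)\,du .
\end{equation}
With $\ell=4+\ln(MN)$ and thresholds $\lambda_j=\ell^{2n+1}\sqrt{v_j}$, the estimator is
\begin{equation}\label{fhat}
\hat f=\sum_{j:\,v_j\le1}\ \sum_{2^{j'}\le M}\ \sum_{k,k'}\hat\beta_\omega\,\psi_{j,k}\eta_{j',k'},\qquad
\hat\beta_\omega=\mathrm{sign}(\tilde\beta_\omega)\big(|\tilde\beta_\omega|-\lambda_j\big)_+ .
\end{equation}

\begin{remark}\rm
The estimator requires only least squares problems of a fixed size and wavelet transforms. It uses the parameters in A.1, but not the noise spectra.
\end{remark}

\section{Minimax rates of convergence}

Put $s_i^*=s_i+1/2-1/p$ and $s_i'=s_i+1/2-1/\min\{p,2\}$ for $i=1,2$.

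\medskip\noindent{\bf Assumption A.3.} For some $1\le p<\infty$, $1\le q\le\infty$, $A>0$, $s_1'>0$ and $1/2<s_2'<r+1$, the function $f$ lies in the Besov ball $B^{s_1,s_2}_{p,q}(A)$, that is,
\[
\Big(\sum_{j,j'}2^{(js_1^*+j's_2^*)q}\Big(\sum_{k,k'}|\beta_\omega|^p\Big)^{q/p}\Big)^{1/q}\le A .
\]
By H\"older's inequality, this implies
\begin{equation}\label{l2}
\sum_{k,k'}\beta_\omega^2\le C2^{-2js_1'-2j's_2'} .
\end{equation}
In particular, each $f_m$ is continuous. The minimax risk is $R_{M,N}=\inf_{\tilde f}\sup\EE\|\tilde f-f\|^2$, where the norm is that of $L^2([0,1]^2)$ and the supremum runs over all $(f,g,\sigma_1,\sigma_2)$ satisfying A.1--A.3. Define
\begin{equation}\label{d}
d(x)=\min\Big\{\frac{2s_2}{2s_2+1},\ \frac{2s_1}{2s_1+2x+1},\ \frac{2s_1'}{2s_1'+2x}\Big\}
\end{equation}
and $\mathcal E_n=(MN)^{-d(\nu)}+(MN^{4n})^{-d(4n\nu)}$.

\begin{theorem}\label{th:low}
Let $n\ge1$ and $\rho>\rho_n$. Then, for all $M,N\ge1$,
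\[
R_{M,N}\ge c\Big\{(MN)^{-d(\nu)}+M^{-2s_2'}+\ell^{-2}(MN^{4n})^{-d(4n\nu)}\Big\}.
\]
If $N\to\infty$ and $M\asymp N^\alpha$ for a fixed $\alpha>0$, the factor $\ell^{-2}$ can be replaced by a positive constant.
\end{theorem}

\begin{lemma}\label{lem:coef}
Let A.1--A.3 hold with $\rho<\rho_{n+1}$, and let $v_j\le1$. Then $\tilde\beta_\omega-\beta_\omega=Z_\omega+R_\omega$, where $\|Z_\omega\|_{(h)}\le Ch^{2n}\sqrt{v_j}$ for $h\ge4$, and
\[
\sum_{k,j',k'}\EE R_\omega^2\le C2^{-2js_1'}\big(K_j^{-2s_2'}+K_j^2v_j^2\big).
\]
\end{lemma}

\begin{theorem}\label{th:up}
Let A.1--A.3 hold with $\rho<\rho_{n+1}$, and let
\begin{equation}\label{theta}
\min\{\theta s_2',\,1-\theta\}\ge s_2/(2s_2+1).
\end{equation}
Then the estimator \eqref{fhat} satisfies
\[
\EE\|\hat f-f\|^2\le C\big(\ell^{4n+4}\mathcal E_n+M^{-2s_2'}\big).
\]
\end{theorem}

\begin{remark}\rm
Since $s_2\le s_2'+1/2$ and $s_2'>1/2$, condition \eqref{theta} always holds for $\theta=1/(1+s_2')$. Theorems \ref{th:low} and \ref{th:up} therefore establish \eqref{main} for every ball in A.3. The fixed choice $\theta=1/2$ works whenever $p\ge2$ or $s_2'\ge1/\sqrt2$, so $\hat f$ adapts to all these balls.
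\end{remark}

In the principal case the logarithms can be removed.

\begin{theorem}\label{th:exact}
Let $\rho_n<\rho<\rho_{n+1}$, $p\ge2$ and $s_1\ne s_2(2\nu+1)$. If $N\to\infty$ and $M\asymp N^\alpha$ for a fixed $\alpha>0$, then
\[
R_{M,N}\asymp(MN)^{-d(\nu)}+M^{-2s_2}+(MN^{4n})^{-d(4n\nu)} .
\]
\end{theorem}

The index $n$ can also be selected from the data.

\begin{theorem}\label{th:adapt}
Fix $\nu$, $C_1$, $C_2$, an integer $\bar n$, and numbers $1\le\bar\rho_n<\rho_{n+1}$ for $n\le\bar n$. Let \eqref{theta} hold. There is one estimator whose risk is at most $C(\ell^{C}\mathcal E_n+M^{-2s_2'})$ for every $n\le\bar n$ such that A.1--A.3 hold with $\rho\le\bar\rho_n$.
\end{theorem}

\begin{remark}\label{rem:known}\rm
The jumps are caused by the unknown spectra. If $\sigma_2(\cdot)$ is known, keep only $a=1$ in \eqref{LS}, drop $G$, and replace $\hat s$ by the variance of $X_l$. Then $(TF)_i=[F(u_l)|\gamma_l|^2]_i$, which satisfies Lemma~\ref{lem:T} for every $\rho$. The proofs of the upper bounds then apply with $w=0$ and with $4n$ replaced by $2$.
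\end{remark}

\begin{remark}\rm
For $p\ge2$ and $s_1\le s_2(2\nu+1)$, the last term of \eqref{main} exceeds the first exactly when $M>N^{(2s_1+1)/(2\nu)}$. As $\rho\to\infty$, the asymptotics of Laguerre zeros (Szeg\H o (1975)) give $4n\sim j_0\sqrt\rho$, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$. The last term then tends to $N^{-s_1'/\nu}$, which does not improve with $M$. We have not determined the rate at the critical values $\rho=\rho_n$. For $n\ge2$, our bounds place it between the two neighboring rates.
\end{remark}

\section{An example}

Take $p=2$, $s_1=s_2=1$, $\nu=2$, $M=N^2$ and $\rho=C_2/C_1$. The known-kernel rate $(MN)^{-d(\nu)}$ is $N^{-6/7}$. With an unknown kernel and exactly white noises, Remark~\ref{rem:known} gives a risk $O(N^{-8/11})$ for all $C_1$ and $C_2$. If the spectra are known only to within, say, one percent, Theorem~\ref{th:exact} gives the following exact orders.
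\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$C_2/C_1$ & $(1,\rho_2)$ & $(\rho_2,\rho_3)$ & $(\rho_3,\rho_4)$ & $(\rho_4,\rho_5)$\\ \hline
ill-posedness $4n\nu$ & $8$ & $16$ & $24$ & $32$\\ \hline
$R_{M,N}$ & $N^{-12/19}$ & $N^{-4/7}$ & $N^{-28/51}$ & $N^{-36/67}$\\ \hline
\end{tabular}
\end{center}

\section{Proofs}

The classical facts on Laguerre polynomials used below are in Szeg\H o (1975). We also use Gaussian hypercontractivity (Janson (1997), Chapter 5): a polynomial $\Psi$ of degree at most $b$ in jointly Gaussian variables satisfies
\begin{equation}\label{hyper}
\|\Psi\|_{(h)}\le C_b\,h^{b/2}\|\Psi\|_{(2)},\qquad h\ge2 .
\end{equation}

\noindent{\bf Proof of Lemma \ref{lem:mom}.}
After rescaling, the measure $\pi$ integrates polynomials of degree at most $2n$ as $e^{-x}dx$ does on $(0,\infty)$. It cannot be carried by $n$ points, because the square of a polynomial of degree $n$ has a positive integral.

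Let $y_1<\dots<y_n$ be the zeros of $L_n$. The polynomial $(x-y_1)\prod_{i>1}(x-y_i)^2$ has integral zero by orthogonality, and is nonnegative on $[y_1,\infty)$. If $x_-\ge y_1$, then $\pi$ would be carried by the $y_i$. Hence $x_-<y_1$.

Put $\varphi=L_{n+1}/L_n$. By the Christoffel--Darboux formula, $\varphi'<0$ away from the poles $y_i$. Thus $\varphi$ decreases from $1$ to $-\infty$ on $(0,y_1)$, and from $+\infty$ to $-\infty$ on each of the next $n$ intervals. For $c<1$, the polynomial $L_{n+1}-cL_n$ therefore has $n+1$ positive zeros $z_0(c)<\dots<z_n(c)$.

Choose $c=\varphi(x_-)$, so that $z_0=x_-$. The polynomial
\[
(x-z_0)(x-z_n)\prod_{0<i<n}(x-z_i)^2
\]
equals $L_{n+1}-cL_n$ times a polynomial of degree $n-1$, so its integral is zero. If $x_+<z_n$, it is nonpositive on $[x_-,x_+]$, and $\pi$ is carried by $z_0,\dots,z_{n-1}$. This is impossible, so $x_+/x_-\ge z_n(c)/z_0(c)$.

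It remains to minimize this ratio over $c<1$. The identities $xL_{n+1}'=(n+1)(L_{n+1}-L_n)$ and $L_n'=L_{n+1}'+L_n$ give
\[
-x\varphi'(x)=(n+1)(1-\varphi(x))^2+x\varphi(x).
\]
Hence $b_i=(n+1)(1-c)^2+cz_i$ is positive and $(\ln z_i)'(c)=-1/b_i$. Therefore
\[
\frac{d}{dc}\ln\frac{z_n}{z_0}=\frac{c\,(z_n-z_0)}{b_0b_n}
\]
has the sign of $c$. The ratio is smallest at $c=0$, where it equals $\rho_{n+1}$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:T}.}
Let $w\in[C_1,C_2]$, and let $\pi$ be a probability measure on $[C_1,C_2]$ carried by an interval $[x_-,\rho x_-]$. Such pairs $(w,\pi)$ form a compact set for weak convergence. Put $\chi_a=\int H_{a,a}(\sqrt x;w)\,d\pi(x)$, so that $\chi_0=1$. Suppose that
\[
\alpha\chi_a+a\alpha'\chi_{a-1}=0,\qquad 1\le a\le2n,
\]
for a nonzero $(\alpha,\alpha')\in\mathbb C^2$. The first equation gives $\alpha'=-\alpha\chi_1$, so $\alpha\ne0$ and $\chi_a=a!\,\chi_1^a$. The mean of $\pi$ is $\bar x=\chi_1+w$, and \eqref{H2} gives
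\[
\EE H_{a,a}(\sqrt{\bar x}\,\zeta;w)=H_{a,a}(0;-\chi_1)=a!\,\chi_1^a .
\]
Since $H_{a,a}(\sqrt x;w)$ is monic of degree $a$ in $x$, the measure $\pi$ has the first $2n$ moments of $\bar x|\zeta|^2$. This contradicts Lemma~\ref{lem:mom}. By compactness,
\begin{equation}\label{coer}
\sum_{a=1}^{2n}|\alpha\chi_a+a\alpha'\chi_{a-1}|^2\ge c^2(|\alpha|^2+|\alpha'|^2).
\end{equation}

Given $F$ and $G$, let $|F|^2+|G|^2$ attain its maximum $B^2$ over the closure of $I$ at $u^*$. Let $I_i$ be a subcell whose closure contains $u^*$. By Markov's inequality for polynomials, $F$ and $G$ differ on $I_i$ from their values at $u^*$ by at most $2r^2B/D$. Apply \eqref{coer} with $(\alpha,\alpha')=(F(u^*),G(u^*))$ and with $\pi$ the empirical law of $|\gamma_l|^2$ on $I_i$. This gives $|T(F,G)|\ge(c-C/D)B$, where $c$ and $C$ do not depend on $D$. Since $B^2\ge\|F\|_I^2+\|G\|_I^2$, we may take $D_0=2C/c$ and $\kappa=c/4$. $\Box$

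\medskip\noindent{\bf Proof of Lemma \ref{lem:cell}.}
We have $V\le2$ and
\[
X_l=\gamma_l+\sqrt\tau\,\zeta_{ml},\qquad Y_l=f_m(u_l)\gamma_l+\sqrt{\tau'}\,\xi_{ml},\qquad \tau,\tau'\le C/\mu_j .
\]
Let $a+b\le4n$. By \eqref{H2}, $H_{a,b}(X_l;\tau)$ has mean $\gamma_l^a\bar\gamma_l^b$. It is a polynomial in $\sqrt\tau$ of degree at most $4n$ with this constant term, so its variance is at most $C(\tau+\tau^{4n})$. For nonrandom $c_l$, independence gives
\begin{equation}\label{fluct}
\Big\|\big[c_l\{H_{a,b}(X_l;\tau)-\gamma_l^a\bar\gamma_l^b\}\big]_i\Big\|_{(2)}\le C\sqrt V\max_l|c_l| .
\end{equation}
By \eqref{hyper}, the same bound holds for any fixed moment. By \eqref{H1},
\begin{equation}\label{fluct2}
\big[c_l\{H_{a,b}(X_l;\tau+x)-H_{a,b}(\gamma_l;x)\}\big]_i
\end{equation}
is a polynomial in $x$ whose coefficients are constant multiples of the centered variables in \eqref{fluct}.

Put $\hat w=\hat s-\tau$. The case $a=b=1$ shows that $\hat w-w$ is $O(\sqrt V)$ in every fixed moment. Substitute $x=\hat w$ in \eqref{fluct2}, and then replace $\hat w$ by $w$ in $H_{a,b}(\gamma_l;\hat w)$. H\"older's inequality gives $\|\widehat T-T\|_{(2)}\le C\sqrt V$. The entries of $\widehat T$ have degree at most $4n$ in the noise, so
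\begin{equation}\label{Tconc}
\|\widehat T-T\|_{(h)}\le Ch^{2n}\sqrt V,\qquad h\ge2 .
\end{equation}
Let $\mathcal G=\{s_{\min}(\widehat T)\ge\kappa\}$. Lemma~\ref{lem:T} and \eqref{Tconc} with $h=4$ give $\PP(\mathcal G^c)\le CV^2$. On $\mathcal G$ we have $\|\widehat T^+\|\le1/\kappa$ and $\|\widehat T^+-T^+\|\le C\|\widehat T-T\|$, because
\[
\widehat T^+-T^+=\widehat T^+(T-\widehat T)T^++(\widehat T^*\widehat T)^{-1}(\widehat T-T)^*(\mathrm{Id}-TT^+).
\]

Let $F$ be the best uniform approximant of $f_m$ on $I$, so that $|F|\le2\Phi_m$ there. Then
\[
\mathbf y-\widehat T(F,\hat wF)=\mathbf n+\mathbf e+\mathbf s(\hat w),
\]
where
\begin{align*}
\mathbf n_{i,a}&=\sqrt{\tau'}\,\big[\xi_{ml}H_{a-1,a}(X_l;\hat s)\big]_i,\\
\mathbf e_{i,a}&=\big[(f_m-F)(u_l)\,\gamma_lH_{a-1,a}(X_l;\hat s)\big]_i,\\
\mathbf s(x)_{i,a}&=\big[F(u_l)\{\gamma_lH_{a-1,a}-H_{a,a}-axH_{a-1,a-1}\}(X_l;\tau+x)\big]_i .
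\end{align*}
By \eqref{fluct2} at $x=\hat w$, we have $\|\mathbf e\|_{(2)}\le C\Delta_{m,I}$. By \eqref{H3}, the expression in braces vanishes when evaluated at $(\gamma_l;x)$. Hence \eqref{fluct2} shows that $\mathbf s(x)$ is a polynomial in $x$ whose coefficients are centered, have degree at most $4n$ in the noise, and are $O(\Phi_m\sqrt V)$ in every fixed moment. Consequently,
\[
\|\mathbf s(w)\|_{(4)}\le C\Phi_m\sqrt V,\qquad \|\mathbf s(\hat w)-\mathbf s(w)\|_{(2)}\le C\Phi_mV .
\]
Next, $\widehat V=\EE(|\mathbf n|^2\mid\zeta)$ is a polynomial of degree at most $8n-2$ in the noise. The homogeneity of $H_{a-1,a}$ gives
\[
\|\widehat V\|_{(2)}\le C(K_j/M)\,\tau'(1+\tau)^{4n-1}\le CV,
\]
and \eqref{hyper} bounds its higher moments.

Let $\Pi(F,G)=F$, and set $Z^{(1)}=\II(\mathcal G)\,\Pi\widehat T^+\mathbf n$ and $Z^{(2)}=\Pi T^+\mathbf s(w)$. Since $\widehat T$ does not involve the $\xi_{ml}$, these satisfy (i) and (ii). The remainder is
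\begin{align*}
\mathcal R={}&F-f_m-\II(\mathcal G^c)\,(F+Z^{(2)})\\
&+\II(\mathcal G)\,\Pi\big\{\widehat T^+\big(\mathbf e+\mathbf s(\hat w)-\mathbf s(w)\big)+(\widehat T^+-T^+)\mathbf s(w)\big\}.
\end{align*}
The bounds above and the Cauchy--Schwarz inequality give (iii). $\Box$

\medskip
The lower bound requires one more lemma. Let $U_n$ be a rotation invariant complex variable such that $|U_n|^2$ has the law of the $n$-point Gauss--Laguerre quadrature. Thus $|U_n|^2$ takes its values among the zeros of $L_n$, which are at most $4n$, and has the first $2n-1$ moments of $|\zeta|^2$. The quadrature underestimates the integral of a function whose derivative of order $2n$ is positive. Hence $\EE e^{|U_n|^2/2}\le2$.

For $\mathbf v\in\mathbb C^2$ with $|\mathbf v|<1$, let $P^n_{\mathbf v}$ be the law of $\mathbf vU_n$ plus an independent circular Gaussian vector with covariance $\mathrm{Id}-\mathbf v\mathbf v^*$. For $\mathbf v=0$ this is the standard Gaussian law $P_0$.

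\begin{lemma}\label{lem:div}
If $|\mathbf v|^2,|\mathbf v'|^2\le1/18$, then the total variation distance and the Kullback divergence satisfy
\[
\mathrm{TV}(P^n_{\mathbf v},P_0)\le2|\mathbf v|^{4n},\qquad
\mathrm{KL}(P^n_{\mathbf v'},P^n_{\mathbf v})\le C_n\max\{|\mathbf v|,|\mathbf v'|\}^{8n-2}|\mathbf v-\mathbf v'|^2 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:div}.}
For $z\in\mathbb C^2$ put $y=\mathbf v^*z/|\mathbf v|$. Under $P^n_{\mathbf v}$, the variable $y$ is distributed as $|\mathbf v|U_n+\sqrt{1-|\mathbf v|^2}\,\zeta$, and the orthogonal component of $z$ is an independent standard Gaussian. So the density of $P^n_{\mathbf v}$ with respect to $P_0$ is
\[
\Lambda_{\mathbf v}(z)=\frac1{1-|\mathbf v|^2}\,\EE\exp\Big(|y|^2-\frac{\big|y-|\mathbf v|U_n\big|^2}{1-|\mathbf v|^2}\Big).
\]
It is a bounded function of $|y|^2$, and Jensen's inequality gives $\Lambda_{\mathbf v}(z)\ge e^{-(1+|z|^2)/17}$.

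By \eqref{H2}, the mean of $L_a(|y|^2)$ under $P^n_{\mathbf v}$ is $c_a|\mathbf v|^{2a}$, where $c_a=\EE L_a(|U_n|^2)$. We have $c_a=0$ for $1\le a<2n$. Since $|L_a(x)|\le e^{x/2}$ for $x\ge0$, we also have $|c_a|\le2$. The $L_a$ form an orthonormal basis for the exponential law, so
\[
\Lambda_{\mathbf v}(z)=1+\sum_{a\ge2n}c_a|\mathbf v|^{2a}L_a(|y|^2).
\]
Hence $\int(\Lambda_{\mathbf v}-1)^2dP_0\le5|\mathbf v|^{8n}$, which gives the first claim.

From $L_a(x)=\sum_i\binom ai(-x)^i/i!$ and $x^i/i!\le8^ie^{x/8}$, both $|L_a(x)|$ and $|L_a'(x)|$ are at most $9^ae^{x/8}$. The gradient of $|y|^2$ with respect to $\mathbf v$ has norm at most $2|z|^2/|\mathbf v|$. Differentiating the series term by term, we get
\[
|\nabla_{\mathbf v}\Lambda_{\mathbf v}(z)|\le C_n|\mathbf v|^{4n-1}(1+|z|^2)e^{|z|^2/8}.
\]
The second claim follows from $\mathrm{KL}\le\int(\Lambda_{\mathbf v'}-\Lambda_{\mathbf v})^2\Lambda_{\mathbf v}^{-1}dP_0$, since $1/4+1/17<1$. $\Box$

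\medskip\noindent{\bf Proof of Theorem \ref{th:low}.}
We use the standard reduction to testing (Tsybakov (2009), Chapter 2). Take $\mathcal N\ge2$ functions in the Besov ball, with pairwise squared distances at least $\Gamma$. Attach to each of them admissible spectra and a prior on admissible kernels. Suppose that the resulting laws of the data are within total variation $1/50$ of laws whose pairwise Kullback divergences are at most $(\ln\mathcal N)/16$. By Pinsker's inequality for $\mathcal N=2$, and Fano's for $\mathcal N\ge3$, every test errs with probability at least $1/4-1/50$ under some hypothesis. Hence $R_{M,N}\ge\Gamma/20$.

\smallskip\noindent\underline{Test functions.}
Given $j$, $\epsilon\in(0,1]$ and numbers $|\phi_m|\le1$, define
\[
f^{\mathbf b}(t,u)=2\,\mathrm{Re}\sum_{m\in W_j}\frac{\phi_m}{1+\epsilon b_m}\,e_m(t),\qquad\mathbf b\in\{0,1\}^{W_j}.
\]
Let $a_0>0$ be a small constant. The \emph{sparse family}, needed only for $p<2$, has $\phi_m=a_02^{-js_1'}\psi_{j,0,m}$ and $\mathbf b\equiv0$ or $\mathbf b\equiv1$. Its two members are multiples of $\psi_{j,0}$ that lie in the ball, and $\Gamma\asymp\epsilon^22^{-2js_1'}$.

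The \emph{dense family} has $\phi_m=\pm a_02^{-j(s_1+1/2)}$. The nonzero wavelet coefficients of $f^{\mathbf b}$ then lie at $j'=0$ and at the levels $j-1$, $j$, $j+1$. For independent random signs, Khintchine's inequality gives $\EE\sum_\omega|\beta_\omega|^p\le Ca_0^p2^{-jps_1^*}$ for every $\mathbf b$. By Fubini's theorem and Markov's inequality, we can fix the signs so that $f^{\mathbf b}$ lies in the ball for at least three quarters of the vectors $\mathbf b$. The greedy Varshamov--Gilbert construction selects $\mathcal N\ge2$ of these, with $\ln\mathcal N\ge c2^j$ and pairwise Hamming distances at least $2^j/8$. Thus $\Gamma\asymp\epsilon^22^{-2js_1}$.

Suppose that, for some $\varsigma\ge1$, the divergences obey
\begin{equation}\label{KL}
\mathrm{KL}\le CM\mu_j^{\varsigma}\,\|f^{\mathbf b}-f^{\mathbf b'}\|^2 .
\end{equation}
Take the least $j\ge0$ such that
\begin{equation}\label{jchoice}
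2^{2js_1'}\ge M\mu_j^\varsigma\ \text{ (sparse family)},\qquad 2^{j(2s_1+1)}\ge M\mu_j^\varsigma\ \text{ (dense family)}.
\end{equation}
For small $a_0$ the reduction applies, and the two families give the lower bounds
\begin{equation}\label{two}
c\epsilon^2(MN^\varsigma)^{-2s_1'/(2s_1'+2\varsigma\nu)}\qquad\text{and}\qquad c\epsilon^2(MN^\varsigma)^{-2s_1/(2s_1+2\varsigma\nu+1)} .
\end{equation}

\smallskip\noindent\underline{The known-kernel terms.}
Take $g_m=\sqrt{C_1}\,|m|^{-\nu}$ and white noises. Then \eqref{KL} holds with $\varsigma=1$, and we obtain \eqref{two} with $\varsigma=\epsilon=1$.

Next consider the functions $a_02^{-j'(s_2+1/2)}\psi_{0,0}(t)\sum_{k'}b_{k'}\eta_{j',k'}(u)$, with $\mathbf b$ in a Varshamov--Gilbert set. They lie in the ball, have $\Gamma\asymp2^{-2j's_2}$, and are uniformly bounded by $Ca_02^{-j's_2}$. Their divergences are thus at most $Ca_0^2MN2^{-2j's_2}$. The choice $2^{j'(2s_2+1)}\asymp MN$ gives the lower bound $c(MN)^{-2s_2/(2s_2+1)}$. Hence $R_{M,N}\ge c(MN)^{-d(\nu)}$.

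Finally, take $2^{j'}\asymp M$ so large that each gap between consecutive profiles contains the support of some $\eta_{j',k'}$. For $p\le2$, multiply $\psi_{0,0}(t)$ by $a_02^{-j's_2'}$ times one such wavelet. For $p>2$, multiply it by $a_02^{-j'(s_2+1/2)}$ times the sum of $M$ of them. The resulting function lies in the ball and vanishes on all profiles. Comparing it with $0$ gives $R_{M,N}\ge cM^{-2s_2'}$.

\smallskip\noindent\underline{The third term.}
The term $(MN^{4n})^{-2s_2/(2s_2+1)}$ is already covered, so it remains to treat \eqref{two} with $\varsigma=4n$. Choose $j$ by \eqref{jchoice}, and let $c_0\le1/18$ be a small constant. If $\mu_j>c_0$, then $M\mu_j^{4n}\ge cM\mu_j$. In this case the required bound, even with $\epsilon=1$, follows from the case $\varsigma=1$. So assume that $\mu_j\le c_0$.

Since $\rho>\rho_n$, there is $c_*>0$ such that all values of $c_*|U_n|^2$ lie in the open interval $(C_1,\rho C_1)$. Put
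\[
n'=\Big\lceil\frac{\ln(100M2^j)}{\ln(1/\mu_j)}\Big\rceil,\qquad\epsilon=\frac{c_1}{n'},\qquad x_m=c_*Nm^{-2\nu}\asymp\mu_j,
\]
where $c_1>0$ is small. Under hypothesis $\mathbf b$, and for $m\in W_j$, set
\begin{gather*}
g_m(u_l)=\sqrt{c_*}\,m^{-\nu}\big(U_{ml}+\sqrt{\epsilon b_m}\,U'_{ml}\big),\\
\sigma_2^2(m)=1-(1+\epsilon b_m)x_m,\qquad\sigma_1^2(m)=1-\frac{|\phi_m|^2x_m}{1+\epsilon b_m}.
\end{gather*}
Here the $U_{ml}$ and $U'_{ml}$ are independent copies of $U_n$ and $U_{n'}$, respectively. Extend $g_m$ piecewise constantly in $u$, and put $g_{-m}=\overline{g_m}$. At all other frequencies keep the kernel and the noises of the previous step. Since $\epsilon|U'_{ml}|^2\le4c_1$, Assumption A.1 holds surely if $c_1$ is small. Assumption A.2 holds if $c_0$ is small.

The pairs $\sqrt N\,(g^\delta_m(u_l),y_m(u_l))^{\top}$ are independent. With $b=b_m$, each is the sum of the Gaussian noise and
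\[
\mathbf w_b\big(U_{ml}+\sqrt{\epsilon b}\,U'_{ml}\big),\qquad \mathbf w_b=\sqrt{x_m}\,\big(1,\ \phi_m/(1+\epsilon b)\big)^{\top}.
\]
Its covariance does not depend on $b$:
\[
\Sigma=(1+\epsilon b)\mathbf w_b\mathbf w_b^*+\mathrm{diag}\big(\sigma_2^2(m),\sigma_1^2(m)\big)
=\begin{pmatrix}1&x_m\bar\phi_m\\x_m\phi_m&1\end{pmatrix}.
\]
For small $c_0$, the eigenvalues of $\Sigma$ and of $\Sigma_b=\Sigma-\mathbf w_b\mathbf w_b^*$ are at least $1/2$.

Let $Q_{\mathbf b}$ be the law of the data when every $U'_{ml}$ is replaced by a standard complex Gaussian. Under $Q_{\mathbf b}$, a pair multiplied by $\Sigma^{-1/2}$ has the law $P^n_{\mathbf v_b}$, where $\mathbf v_b=\Sigma^{-1/2}\mathbf w_b$. Moreover,
\[
|\mathbf v_b|^2\le C\mu_j,\qquad|\mathbf v_{b_m}-\mathbf v_{b'_m}|^2\le C\mu_j\,|f_m^{\mathbf b}-f_m^{\mathbf b'}|^2 .
\]
Summing the second bound of Lemma~\ref{lem:div} over $m$ and $l$ shows that the $Q_{\mathbf b}$ satisfy \eqref{KL} with $\varsigma=4n$.

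To compare $Q_{\mathbf b}$ with the true law, condition on $U_{ml}$, subtract $\mathbf w_bU_{ml}$ from the pair, and multiply by $\Sigma_b^{-1/2}$. The two laws become $P_0$ and $P^{n'}_{\mathbf v}$, with $\mathbf v=\sqrt{\epsilon b}\,\Sigma_b^{-1/2}\mathbf w_b$. For small $c_1$ we have $|\mathbf v|^2\le\mu_j$. By the first bound of Lemma~\ref{lem:div}, the total variation distance for the whole sample is at most $2M2^j\mu_j^{2n'}\le1/50$.

Thus \eqref{two} holds with $\varsigma=4n$. Since $j\le C\ell$, we have $\epsilon\ge c/\ell$, and the first assertion follows. If $M\asymp N^\alpha$, then $\mu_j\asymp N^{-\alpha'}$ for some real $\alpha'$. For $\alpha'>0$, the number $n'$ is bounded, so $\epsilon$ is bounded below. For $\alpha'\le0$, the number $\mu_j$ is bounded below, and the case $\varsigma=1$ suffices as before. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:coef}.}
Write $K=K_j$, and let $f_{m,j'}$ be the component of $f_m$ at level $j'$ of the basis $\eta_{j',k'}$. The set $W_j$ meets no $W_i$ with $|i-j|>1$, so \eqref{l2} gives
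\[
\sum_{m\in W_j}\|f_{m,j'}\|_2^2\le C2^{-2js_1'-2j's_2'} .
\]
The wavelets of level $j'$ have boundedly overlapping supports of length $O(2^{-j'})$. Their derivatives of order $i\le r+1$ are $O(2^{j'(i+1/2)})$. Hence $\sup|f_{m,j'}|\le C2^{j'/2}\|f_{m,j'}\|_2$.

On each cell, approximate $f_{m,j'}$ by its Taylor polynomial if $2^{j'}\le K$, and by zero otherwise. Each wavelet meets $O(1+K2^{-j'})$ cells. So the root mean square, over the cells, of the uniform errors is at most
\[
C\min\{(2^{j'}/K)^{r+1},(2^{j'}/K)^{1/2}\}\,\|f_{m,j'}\|_2 .
\]
Sum over $j'$ by Minkowski's inequality, using $1/2<s_2'<r+1$. This gives
\begin{equation}\label{approx}
\sum_{m\in W_j}\Phi_m^2\le C2^{-2js_1'},\qquad
\frac1K\sum_{m\in W_j}\sum_I\Delta_{m,I}^2\le C2^{-2js_1'}K^{-2s_2'} .
\end{equation}

Insert the three terms of Lemma~\ref{lem:cell} into \eqref{btilde}, and call the results $Z_\omega^{(1)}$, $Z^{(2)}_\omega$ and $R_\omega$. The bound on the $R_\omega$ follows from Bessel's inequality, Lemma~\ref{lem:cell}(iii) and \eqref{approx}.

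A function $Z$ on the cell $I$, at frequency $m$, contributes at most $2c_{m,I}\|Z\|_I$ to \eqref{btilde}, where
\[
c_{m,I}^2=K^{-1}|\psi_{j,k,m}|^2\int_I\eta_{j',k'}^2,\qquad\sum_{m,I}c_{m,I}^2\le K^{-1}.
\]
The summands of $Z^{(2)}_\omega$ are independent and centered, so its variance is at most $CV/K=Cv_j$. Then \eqref{hyper} gives $\|Z^{(2)}_\omega\|_{(h)}\le Ch^{2n}\sqrt{v_j}$. Given all the $\zeta_{ml}$, the variable $Z^{(1)}_\omega$ is centered Gaussian with variance at most $C\sum c_{m,I}^2\widehat V_{m,I}$. Hence
\[
\|Z^{(1)}_\omega\|_{(h)}^2\le Ch\sum_{m,I}c_{m,I}^2\|\widehat V_{m,I}\|_{(h/2)}\le Ch^{4n}v_j .
\]
Take $Z_\omega=Z^{(1)}_\omega+Z^{(2)}_\omega$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:up}.}
Put $d_2=2s_2/(2s_2+1)$. Soft thresholding is $1$-Lipschitz, and it errs by at most $\min\{|\beta_\omega|,2\lambda_j\}$ when the noise does not exceed $\lambda_j$. Therefore
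\[
|\hat\beta_\omega-\beta_\omega|\le\min\{|\beta_\omega|,2\lambda_j\}+(|Z_\omega|-\lambda_j)_++|R_\omega| .
\]
Lemma~\ref{lem:coef} with $h=\ell$ gives $\EE(|Z_\omega|-\lambda_j)_+^2\le\lambda_j^2(C/\ell)^\ell$. Since $v_j\le1$ forces $2^{2j\nu}\le MN$, the number of terms in \eqref{fhat} is polynomial in $MN$. These expectations thus sum to $O((MN)^{-1})$. By \eqref{vj} and \eqref{theta},
\begin{equation}\label{rem}
K_j^{-2s_2'}+K_j^2v_j^2\le C\big(v_j^{d_2}+M^{-2s_2'}\big).
\end{equation}
Using \eqref{l2} for $2^{j'}>M$, we find that a level $j$ with $v_j\le1$ contributes to the risk at most
\begin{equation}\label{level}
C\ell^{4n+2}\sum_{2^{j'}\le M}\sum_{k,k'}\min\{\beta_\omega^2,v_j\}
+C2^{-2js_1'}\big(\min\{1,v_j\}^{d_2}+M^{-2s_2'}\big)+\frac C{MN}.
\end{equation}
A level with $v_j>1$ contributes at most the middle term. There are $O(\ell^2)$ pairs $(j,j')$ in \eqref{fhat}, so it suffices to prove that
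\begin{equation}\label{sums}
\sum_{j\ge0}2^{-2js_1'}\min\{1,v_j\}^{d_2}\le C\mathcal E_n,\qquad
\sup_{j,j'}\sum_{k,k'}\min\{\beta_\omega^2,v_j\}\le C\mathcal E_n .
\end{equation}

The number $v_j$ is the sum of two terms $S^{-1}2^{2jx}$, with $(S,x)=(MN,\nu)$ and $(S,x)=(MN^{4n},4n\nu)$. By subadditivity we may treat them separately. Write $d=d(x)$. The first sum is at most $S^{-d}\sum_j2^{-2j(s_1'-xd)}$, which is $O(S^{-d})$ because $xd\le xs_1'/(s_1'+x)<s_1'$.

For the second sum put $\varpi=2(1-d)$, and use $\min\{\beta^2,v\}\le|\beta|^\varpi v^d$. If $\varpi\le p$, H\"older's inequality bounds the sum by
\[
CS^{-d}\,2^{j\{d(2s_1+2x+1)-2s_1\}}\,2^{j'\{d(2s_2+1)-2s_2\}} .
\]
If $\varpi>p$, then $p<2$, and the sum is at most $CS^{-d}2^{j\{d(2s_1'+2x)-2s_1'\}}$. By \eqref{d}, all the expressions in braces are nonpositive. This proves \eqref{sums}. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:exact}.}
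The lower bound is in Theorem~\ref{th:low}. For the upper bound take $\theta=1/2$. Estimate $\beta_\omega$ by $\tilde\beta_\omega$ if $2^{j+j'}v_j\le2^{-2js_1-2j's_2}$, and by zero otherwise. By Lemma~\ref{lem:coef}, \eqref{l2}, \eqref{rem} and \eqref{sums}, the risk is at most
\[
C\sum_{j,j'}\min\{2^{j+j'}v_j,\,2^{-2js_1-2j's_2}\}+C\big(\mathcal E_n+M^{-2s_2}\big).
\]
Again replace $v_j$ by $S^{-1}2^{2jx}$. The levels with $2^{j(2s_1+2x+1)}>S$ contribute $O(S^{-2s_1/(2s_1+2x+1)})$. At any other level, the sum over $j'$ is at most
\[
CS^{-d_2}\,2^{2j\{s_2(2x+1)-s_1\}/(2s_2+1)} .
\]
If $s_1\ne s_2(2x+1)$, this geometric sequence sums over those levels to $O(S^{-d(x)})$. By hypothesis, equality can occur only for $x=4n\nu$. The sum is then $O(\ell\,(MN^{4n})^{-d_2})$, which is $O((MN)^{-d(\nu)})$ because $\ell\asymp\ln N$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:adapt}.}
Choose $D$ and $\kappa$ so that Lemma~\ref{lem:T} holds for every pair $(n,\bar\rho_n)$, and write $v_{j,n}$ for $v_j$. Put $C_0=(4\bar n+2)/(1-\theta)$. At level $j$, call an index $n^*\le\bar n$ \emph{eligible} if $v_{j,n^*}\le\ell^{-C_0}$. Call it \emph{accepted} if, in addition, its maps satisfy $s_{\min}(\widehat T)\ge\kappa$ for all $m$ and $I$. Use the level-$j$ coefficients of \eqref{fhat} for the least accepted index, and zero if there is none.

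For an eligible index, $V\le2\ell^{-4\bar n-2}$. The bound \eqref{Tconc} was proved without any condition on $\rho$, and with $h=\ell$ it gives $\PP(\|\widehat T-T\|>\kappa/2)\le(C/\ell)^\ell$. The number of maps involved is polynomial in $MN$. The same is true of the fourth moment of the norm of the estimator, because $\|\widehat F_{m,I}\|_I\le|\mathbf y|/\kappa$ and $\tau,\tau'\le CM$. At a cost $O((MN)^{-1})$, we may therefore restrict the loss to the event that $\|\widehat T-T\|\le\kappa/2$ for all these maps.

Let $\rho\le\bar\rho_n$. On this event, $n$ is accepted whenever it is eligible. The selected index thus belongs to the nonrandom set of eligible $n^*$ such that $v_{j,n^*}\le2v_{j,n}$ and $s_{\min}(T)\ge\kappa/2$ for all $m$ and $I$. The selected coefficients do not change if the truncation level in \eqref{LS} is lowered to $\kappa/4$. With that level, the proofs of Lemmas \ref{lem:cell} and \ref{lem:coef} apply to every $n^*$ in the set, since they use $\rho$ only through $s_{\min}(T)$. Adding the risks of at most $\bar n$ candidates, we obtain \eqref{level} with $v_j=v_{j,n}$.

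If no index is selected, then $v_{j,n}>\ell^{-C_0}$, and the loss at level $j$ is at most $C\ell^{C_0}2^{-2js_1'}\min\{1,v_{j,n}\}^{d_2}$. Only $O(\ell)$ levels have an eligible index, so \eqref{sums} gives the result. $\Box$

\begin{thebibliography}{99}

\bibitem{B18} Benhaddou, R., Minimax adaptive wavelet estimator for the simultaneous blind deconvolution with fractional Gaussian noise. arXiv:1806.00558, 2018.

\bibitem{BL} Benhaddou, R., Liu, Q., Minimax adaptive wavelet estimator for the anisotropic functional deconvolution model with unknown kernel. arXiv:1811.10411, 2018.

\bibitem{BPP} Benhaddou, R., Pensky, M., Picard, D., Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. {\it Electron. J. Statist.}, {\bf 7}, 1686--1715, 2013.

\bibitem{DHPV} Delattre, S., Hoffmann, M., Picard, D., Vareschi, T., Blockwise SVD with error in the operator and application to blind deconvolution. {\it Electron. J. Statist.}, {\bf 6}, 2274--2308, 2012.

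\bibitem{DG} Delopoulos, A., Giannakis, G.B., Consistent identification of stochastic linear systems with noisy input-output data. {\it Automatica}, {\bf 30}, 1271--1294, 1994.

\bibitem{DKS} Diakonikolas, I., Kane, D.M., Stewart, A., Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it Proc. 58th IEEE FOCS}, 73--84, 2017.

\bibitem{Ge} Geary, R.C., Inherent relations between random variables. {\it Proc. Roy. Irish Acad. A}, {\bf 47}, 63--76, 1942.

\bibitem{HR} Hoffmann, M., Reiss, M., Nonlinear estimation for linear inverse problems with error in the operator. {\it Ann. Statist.}, {\bf 36}, 310--336, 2008.

\bibitem{Ja} Janson, S., {\it Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JKPR} Johnstone, I.M., Kerkyacharian, G., Picard, D., Raimondo, M., Wavelet deconvolution in a periodic setting. {\it J. Roy. Statist. Soc. B}, {\bf 66}, 547--573, 2004.

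\bibitem{PW} Perry, A., Weed, J., Bandeira, A.S., Rigollet, P., Singer, A., The sample complexity of multireference alignment. {\it SIAM J. Math. Data Sci.}, {\bf 1}, 497--517, 2019.

\bibitem{Re} Reiers\o l, O., Identifiability of a linear relation between variables which are subject to error. {\it Econometrica}, {\bf 18}, 375--389, 1950.

\bibitem{Sz} Szeg\H o, G., {\it Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{Ts} Tsybakov, A.B., {\it Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\bibitem{WY} Wu, Y., Yang, P., Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.}, {\bf 48}, 1981--2007, 2020.

\end{thebibliography}
\end{document}
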